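\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{How Many Bits Does It Take to Fit a ReLU?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the communication needed to fit a single Rectified Linear Unit (ReLU) when $n=\alpha d$ samples are split among $K$ workers. The inputs are Gaussian and the labels come, without noise, from a planted vector in $\R^d$. Every interactive protocol is allowed, with no limit on rounds, local computation or reuse of data. For $2<\alpha<2K$ and $d\to\infty$, we show that relative error $\eps$ costs
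\[
\frac{2(K-1)}{\alpha-2}\,\log_2\frac1\eps+O\Big(\log\log\frac1\eps\Big)
\]
bits per coordinate. In particular, the order of communication used by quantized SGD cannot be improved. The result follows from a closed formula for noiseless linear regression, which gives the optimal number of bits per coordinate at every accuracy. A quantized projection method attains this formula, and at any lower rate the probability of success is exponentially small.
\end{abstract}

\section{Introduction}

When a model is trained on data held by several workers, exchanging messages often takes longer than computing them. The usual response is to quantize. Kalan, Soltanolkotabi and Avestimehr \cite{KSA} studied its effect on a basic nonlinear problem: recovering $w\in\R^d$ from Gaussian inputs $x_i$ and labels
\[
y_i=\max(0,\ip{w}{x_i}),\qquad i=1,\dots,n .
\]
They showed that, with $n$ proportional to $d$ and a suitable initialization, the quantized SGD (QSGD) method of \cite{QSGD} converges geometrically. With $K$ workers and the encoding of \cite{QSGD}, this amounts to $O(Kd\log(1/\eps))$ bits for relative error $\eps$.

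That paper asks how many bits are required for good accuracy, and answers with a number that is sufficient for one algorithm. Is it necessary? Writing down the answer takes only $d\log_2(1/\eps)$ bits. Since there is no noise, the workers share a common solution and can check a proposed one with a bit each. Must every new digit be paid for $K$ times, or can the workers learn enough about each other's data to make later digits cheap? And how many bits does an additional sample save?

We answer these questions in the high-dimensional limit, including the constants. Our contributions are the following.
\begin{itemize}
\item For a planted ReLU, each halving of the error costs asymptotically $2(K-1)/(n/d-2)$ bits per coordinate. The lower bound holds for all interactive protocols.
\item For noiseless linear labels we find the optimal number of bits per coordinate for every $\eps$, and prove a strong converse.
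\item We give a matching algorithm, in which the workers take turns sending coarsely quantized projections.
\end{itemize}

\section{Model and algorithm}

\subsection{The planted model and general protocols}

Let $w\sim N(0,I_d)$. Each of $K\ge2$ workers holds $m$ independent inputs $x_i\sim N(0,I_d)$ and their labels. We consider \emph{ReLU labels} $\max(0,\ip{w}{x_i})$ and \emph{linear labels} $\ip{w}{x_i}$. Throughout, $K$ is fixed and
\[
d\to\infty,\qquad m/d\to\mu,\qquad n=Km,\qquad \alpha=K\mu .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

In a \emph{protocol}, workers write bits on a public board, one bit at a time. The board determines who writes next. Each bit is an arbitrary measurable function of the writer's data, the board, and public or private randomness. After at most $B$ bits, an estimate $\hat w$ is computed from the transcript $\pi$ and the public randomness. This includes the master--worker architecture of \cite{KSA}, with the master's broadcasts free of charge.

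The protocol \emph{succeeds} if $|\hat w-w|\le\eps\sqrt d$. Let $B^{\rm ReLU}_d(\eps)$ and $B^{\rm lin}_d(\eps)$ be the least $B$ that allows success with probability at least $1/2$.

\subsection{Quantized projections}\label{sec:alg}

Consider linear labels and $\mu<1$. Let $P_k$ be the orthogonal projection onto the span of the inputs of worker $k$. This worker knows $P_k$ and $P_kw$. The algorithm keeps public vectors $T_k\in\R^d$ and numbers $J_k$, all initially zero. Put
\[
J=1+\sum_kJ_k,\qquad \hat w=\frac1J\sum_kT_k,\qquad \nu=\frac{m}{d-m}.
\]
Fix a small step $\sigma>0$. The workers take turns in cyclic order until $J>\eps^{-2}$. In its turn, worker $k$ does the following.
\begin{enumerate}
\item It computes $h=\nu(J-J_k)-J_k$ and the vector
\[
D=P_k\Big((J-J_k)w-\sum_{l\ne k}T_l\Big)-(T_k-J_k\hat w).
\]
\item It looks at a fresh public list of $\lceil e^{rd}\rceil$ independent uniform unit vectors, where
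\begin{equation}\label{eq:rate}
r=\frac12\ln\frac{J+\sigma}{J}+\frac12\ln\frac{h}{h-\sigma},
\end{equation}
and sends the index of the vector $u$ that maximizes $\ip uD$.
\item Everyone sets $T_k\leftarrow T_k+\sigma\hat w+\sqrt{d\sigma(1+\sigma/J)}\,u$ and then $J_k\leftarrow J_k+\sigma$.
\end{enumerate}
The first term of $D$ is the projected residual of the estimate formed from the other workers' messages. The second term removes the part that the board can already predict. With ReLU labels, each worker runs this algorithm on $\lfloor m/2-m^{2/3}\rfloor$ of its samples with positive label.

\section{Main results}

\subsection{Linear labels}

For $\mu\in(0,1)$, $\alpha=K\mu$ and $J\ge1$, define
\begin{equation}\label{eq:R}
\Psi_\mu(J)=\frac{1-\mu}{2}\int_1^J\frac{dt}{\mu t-(t-1)/K},
\qquad
R_\mu(\eps)=\ln\frac1\eps+\Psi_\mu(\eps^{-2}).
\end{equation}
We set $\Psi_\mu(J)=\infty$ if the denominator vanishes on $[1,J]$. Note that $\Psi_\mu$ is nonincreasing in $\mu$.

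\begin{theorem}\label{thm:lin}
Let $0<\alpha<K$ and $0<\eps<1$. Then $B^{\rm lin}_d(\eps)/d\to R_\mu(\eps)/\ln2$. For $\alpha\neq1$ and $\eps^2>1-\alpha$, this reads
\[
\lim_{d\to\infty}\frac{B^{\rm lin}_d(\eps)}{d}
=\log_2\frac1\eps+\frac{K-\alpha}{2(\alpha-1)}\,\log_2\frac{1+(\alpha-1)\eps^{-2}}{\alpha}.
\]
At any larger number of bits per coordinate, the algorithm of Section \ref{sec:alg} with small $\sigma$ succeeds with probability tending to one. At any smaller number, there is $\delta>0$ such that for large $d$ every protocol succeeds with probability at most $e^{-\delta d}$.
\end{theorem}

\begin{remark}
There are three regimes. For $\alpha<1$ the cost diverges at the centralized error $\eps^2=1-\alpha$. For $\alpha=1$ we have $R_\mu(\eps)=\ln(1/\eps)+\frac{K-1}2(\eps^{-2}-1)$, so geometric convergence is impossible. For $\alpha>1$,
\begin{equation}\label{eq:slope}
\frac{K-1}{\alpha-1}\ln\frac1\eps-\frac{K-\alpha}{2(\alpha-1)}\ln\frac{\alpha}{\alpha-1}
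\ \le\ R_\mu(\eps)\ \le\ \frac{K-1}{\alpha-1}\ln\frac1\eps .
\end{equation}
\end{remark}

\subsection{ReLU labels}

\begin{theorem}\label{thm:relu}
Let $2<\alpha<2K$ and put $\Lambda=2(K-1)/(\alpha-2)$. There is $C=C(K,\alpha)$ such that for all sufficiently small $\eps$,
\[
\Lambda\log_2\frac1\eps-C\log\log\frac1\eps
\le\liminf_{d\to\infty}\frac{B^{\rm ReLU}_d(\eps)}d
\le\limsup_{d\to\infty}\frac{B^{\rm ReLU}_d(\eps)}d
\le\Lambda\log_2\frac1\eps .
\]
\end{theorem}

\begin{remark}
For fixed $n/d$, the order $Kd\log(1/\eps)$ of QSGD is therefore optimal among all protocols. The constant $\Lambda$ gives the trade-off between samples and bits. It diverges as $n/d$ decreases to $2$, and it tends to $1$ as each worker approaches $2d$ samples.
\end{remark}

\begin{remark}
The first Amazon EC2 scenario of \cite{KSA} has $K=40$ and $n/d=5$. For these values $\Lambda=26$, which is $0.65$ bits per coordinate per worker for each halving of the error. That implementation sends $8$ bits per coordinate per worker in every iteration.
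\end{remark}

\begin{remark}
In both theorems $K$ and $\eps$ are fixed as $d$ grows. We make no claim when they vary with $d$. The upper bounds concern communication only, since the search in step 2 takes exponential time.
\end{remark}

\section{Related work}

Geometric convergence for the planted ReLU was proved for gradient descent in \cite{Sol}, and for SGD and QSGD in \cite{KSA}. Neither paper gives a lower bound on communication.

Bit lower bounds for optimization go back to Tsitsiklis and Luo \cite{TL}. Later results cover several machines \cite{AK}, linear systems \cite{VWW}, and high-accuracy regression with a limited number of rounds \cite{Gha}. They use specially constructed instances and hold up to constant or logarithmic factors. The bounds of \cite{HHY} apply to a class of compressed first-order methods. For statistical models, the lower bounds of \cite{ZDJW,BGMNW,BHO} are driven by observation noise. They do not give the product of $K$ and $\log(1/\eps)$ for noiseless data.

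Noiseless Gaussian regression has been studied under memory constraints. Sharan, Sidford and Valiant \cite{SSV} showed that subquadratic memory forces $\Omega(d\log\log(1/\eps))$ samples, and this was recently improved to $\Omega(d\log(1/\eps))$ \cite{OAI}. In that model each sample is seen once. Our workers may return to their data any number of times.

The formula in Theorem \ref{thm:lin} is closest to the sum rate of the quadratic Gaussian CEO problem \cite{Ooh,PTR}, and \eqref{eq:rate} is the cost of a refinement step in that problem. There, each worker has an observation of fixed precision. Here the precision is $\nu(J-J_k)$, and it grows as the others speak. Our use of the other workers' estimate, and its analysis by conditioning, follow orthogonal and vector approximate message passing \cite{MP,RSF}. Coding rates within a message passing scheme were optimized in \cite{ZBB}.

The converse borrows three ideas. The use of scores under communication constraints is as in \cite{BHO}. Revealing a little extra data to stabilize conditional means is known as pinning \cite{Mon}. Questioning the speaker after each bit is modeled on density restoration in communication complexity \cite{GPW}.

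\section{Proofs}

We use the following consequence of concentration on the rotation group \cite[Chapter 5]{Mec}. If $P$ is a uniformly random orthogonal projection of given rank in $\R^{d'}$ and $\|H\|_F\le1$, then
\begin{equation}\label{eq:haar}
\E\exp\big(t\ip{P-\E P}{H}\big)\le\exp(Ct^2/d')\qquad(t\in\R).
\end{equation}

\subsection{Analysis of the algorithm (upper bound in Theorem \ref{thm:lin})}\label{sec:upper}

Assume $R_\mu(\eps)<\infty$. The cyclic order keeps $J_k$ within $\sigma$ of $(J-1)/K$, and $h=(\mu J-J_k)/(1-\mu)+o(1)$. So for small $\sigma$ we have $h>\sigma$ in every turn, and the sum of the rates \eqref{eq:rate} is a Riemann sum for $R_\mu(\eps)$. It remains to show that $|\hat w-w|^2/d\to1/J$ in probability for fixed $\sigma$.

Put
\[
N_k=\frac{P_k-(m/d)I}{1-m/d},\qquad \theta_k=T_k-J_kw,\qquad S=\sum_k\theta_k-w=J(\hat w-w).
\]
In a turn of worker $k$, let $z=S-\theta_k$, and let $z'$ be the change in $z$ since its previous turn ($z'=z$ in its first turn). Let $\rho=-N_kz-\theta_k$. Direct substitution gives $D=(1-m/d)(\rho-hS/J)$. Let $\xi$ be the component of $u$ orthogonal to $D$, scaled to length $\sqrt d$, and let $\Delta$ be the increment of $\theta_k$ in this turn.

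In this subsection, ``orthogonal'' means that the inner product is $o(d)$ in probability, and $\approx$ hides errors $o(\sqrt d)$ in vectors and $o(d)$ in squared norms. We prove by induction over the finitely many turns that:
\begin{itemize}
\item[(a)] $w$ and the vectors $N_kz'$ and $\xi$ of all turns are mutually orthogonal;
\item[(b)] in each turn, $\rho$ is orthogonal to $w$ and to all earlier increments, $|\rho|^2\approx hd$, and
$\Delta\approx(\sigma/h)\rho+\sqrt{\sigma(1-\sigma/h)}\,\xi$.
\end{itemize}
These statements imply that $w$ and the increments are mutually orthogonal and that $|\Delta|^2\approx\sigma d$. Hence $|S|^2\approx Jd$, which is what we need. They also imply that the increments of worker $k$ are combinations of its own vectors in (a).

Consider the next turn, say of worker $k$. The past depends on $P_k$ only through its action on that worker's earlier vectors $z'$. These vectors and their images under $N_k$ span an invariant subspace, and on its complement $P_k$ is conditionally uniform. The spanning vectors are mutually orthogonal and have norms of order $\sqrt d$. After the first turn, the new $z'$ is a sum of later increments of other workers, so it is orthogonal to this subspace. By \eqref{eq:haar}, $N_kz'$ is then orthogonal to every vector of norm $O(\sqrt d)$ determined by $w$ and the past.

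We have $\rho=(\rho_{\rm old}-\Delta_{\rm old})-N_kz'$, where the bracket refers to the previous turn of $k$ and is zero in the first turn. By (a) and (b), the bracket is orthogonal to $w$ and to all increments so far, including $\Delta_{\rm old}$. So the same holds for $\rho$. The identity $N_k^2=\nu I+(1-\nu)N_k$ gives $|N_kz|^2\approx\nu(J-J_k)d$. Since $-N_kz=\rho+\theta_k$ is an orthogonal sum, $|\rho|^2\approx hd$. Consequently $|\rho-hS/J|^2\approx h(1+h/J)d$.

By the volume of spherical caps, the squared cosine between $u$ and $D$ is
\[
1-e^{-2r}+o(1)=\frac{\sigma(1+h/J)}{h(1+\sigma/J)}+o(1)
\]
in probability, and $\xi$ is conditionally uniform on a sphere in $D^\perp$. Therefore
\[
\Delta=\frac{\sigma}{J}S+\sqrt{d\sigma(1+\sigma/J)}\,u
\approx\frac\sigma JS+\frac\sigma h\Big(\rho-\frac hJS\Big)+\sqrt{\sigma(1-\sigma/h)}\,\xi .
\]
This completes the induction.\qed

\subsection{The converse (lower bound in Theorem \ref{thm:lin})}

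We prove a quantitative statement, which will also be needed for ReLU labels.

\begin{proposition}\label{prop}
Fix $K$ and a compact interval in $(0,1)$. There is $C_*$ such that the following holds for every $\mu$ in this interval, $b>0$, $0<\eta\le1/C_*$ and $0<\eps<1/(1+\eta)$. Put $\delta=(\eta\eps e^{-b})^{C_*}$. Suppose that for infinitely many $d$, some protocol for linear labels uses at most $bd/\ln2$ bits and succeeds with probability at least $e^{-\delta d}$. Then
\[
b\ge R_{\mu+\eta}\big((1+\eta)\eps\big)-\eta .
\]
\end{proposition}

The right side increases to $R_\mu(\eps)$ as $\eta\downarrow0$, so this completes the proof of Theorem \ref{thm:lin}.

The idea is as follows. An accurate estimate forces the score of the posterior to be large. This score solves a linear system whose coefficients record what the transcript reveals about the $P_k$. Because workers speak one at a time, the system is nearly triangular. A triangular system has a large solution only if its coefficients are large, and large coefficients cost bits.

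Constants $c,C$ depend only on $K$ and the interval. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ with everything else fixed. Put $\gamma=\delta^{1/100}$. We take $C_*$ so large that $\gamma e^{C(1+b)}\le\eta\eps$ for each constant $C$ below.

The input matrix of worker $k$ is a measurably chosen orthonormal basis of the range of $P_k$, multiplied by an $m\times m$ matrix independent of $(P_k,w)$. So we may regard $(P_k,P_kw)$ as its input and the rest as private randomness. Fixing all randomness, we may assume that the protocol is deterministic, with transcripts of a fixed length. There are at most $e^{bd}$ transcripts, and the inputs that produce a given one form a product set.

\paragraph{Step 1: adding noise.}

\begin{lemma}\label{lem:noise}
There is $\tau_0>0$, independent of $d$, with the following property. For large $d$ there are $\tau_1,\dots,\tau_K\ge\tau_0$ such that the same protocol, run on the inputs
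\[
Z_k=\big(P_k,\ P_k(w+\tau_kg_k)\big),\qquad g_k\sim N(0,I_d)\text{ independent},
\]
succeeds with probability at least $e^{-3\delta d}$.
\end{lemma}

Let $\PP$ denote this noisy model. Define a probability measure $\QQ$ by
\[
\frac{d\QQ}{d\PP}\propto\chi=\exp\Big(-\big(|w-\hat w|-\eps\sqrt d\big)_+^2\Big).
\]
Then $d\QQ/d\PP\le e^{3\delta d}\chi\le e^{3\delta d}$. In particular $\E_\QQ|w-\hat w|^2=O(d)$, and $\QQ(\mathcal E)\to1$ for
\[
\mathcal E=\big\{|w-\hat w|\le(\eps+\gamma)\sqrt d,\ \ \big||w|-\sqrt d\big|\le\gamma\sqrt d\big\}.
\]

\paragraph{Step 2: revealing part of each kernel.}
Given $w$ and the inputs, draw independently for each $k$ a uniform orthonormal basis $q_{k,1},q_{k,2},\dots$ of $\ker P_k$. These bases are used only in the analysis. Let $\cG_j$ be generated by $w$, $\pi$ and all $q_{k,i}$ with $i\le j$. Put
\[
\Pi_k^j=I-\sum_{i\le j}q_{k,i}q_{k,i}^T,\qquad
\mu_j=\frac m{d-j},\qquad
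N_k^j=\frac{P_k-\mu_j\Pi_k^j}{1-\mu_j},\qquad
\bar N_k^j=\E_\QQ[N_k^j\mid\cG_j].
\]

\begin{lemma}\label{lem:stable}
There is $j\le\gamma d$ such that for every $k$ we have $\E_\QQ\|\bar N_k^j\|_F^2\le C(1+b)$, and
\[
\E_\QQ\max_{H\in\mathcal H}\ip{N_k^j-\bar N_k^j}{H}^2\le C\gamma^4
\]
for every $\cG_j$-measurable list $\mathcal H$ of at most $e^{\gamma^{16}d}$ matrices with $\|H\|_F\le1$. For lists of one matrix, the left side is $o(1)$, uniformly in the list.
\end{lemma}

Fix this $j$ and drop it from the notation. Write $q$ for the revealed vectors, $\bar\mu=\mu_j$, and from now on $\nu=\bar\mu/(1-\bar\mu)$. Under $\PP$, given $(w,q)$, the inputs are independent and $P_k$ is uniform inside the range of $\Pi_k$. The matrix $N_k$ then has mean zero, and its eigenvalues lie in $\{1,0,-\nu\}$.

\paragraph{Step 3: equations for the score.}
Let $F_k(w)$ be the $\PP$-probability, given $(w,q)$, that $Z_k$ lies in the $k$th factor of the product set of $\pi$. Under $\QQ$, the density of $w$ given $(\pi,q)$ is proportional to $e^{-|w|^2/2}\chi\prod_kF_k(w)$. Its score is
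\[
S=-w+\nabla\ln\chi+\sum_k\theta_k,\qquad \theta_k=\nabla\ln F_k(w).
\]

\begin{lemma}\label{lem:score}
We have $\E_\QQ|\theta_k+\bar N_k(S-\theta_k)|^2=o(d)$ for each $k$, and $\E_\QQ(d+\ip{w-\hat w}{S})^2=O(d)$.
\end{lemma}

\paragraph{Step 4: the coefficients are nearly triangular.}
Call symmetric matrices $G_1,\dots,G_K$ \emph{causal with root $x$} if there is an orthonormal basis $a_0=x/|x|,a_1,\dots,a_{d-1}$, with one worker designated as the owner of each index $i\ge1$, such that
\[
\ip{a_i}{G_ka_{i'}}=0\quad\text{whenever $i\ge i'$ and $k$ does not own $i$.}
\]
For a symmetric matrix $G$ with spectrum in $(-\nu,1)$, define its cost
\[
\cI(G)=\tr\phi(G),\qquad \phi(t)=-\frac{\bar\mu}2\ln\Big(1+\frac t\nu\Big)-\frac{1-\bar\mu}2\ln(1-t).
\]
We have $\phi(0)=\phi'(0)=0$ and $\phi''\ge c$, so $\cI(G)\ge c\|G\|_F^2$.

\begin{lemma}\label{lem:causal}
For large $d$, with $\QQ$-probability at least $3/4$, there are matrices $G_1,\dots,G_K$, causal with root $w$ and with spectra in $(-\nu,1)$, such that
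\[
\|\bar N_k-G_k\|\le C\gamma\quad\text{for all }k,\qquad
\sum_k\cI(G_k)\le b+\ln(\eps+\gamma)+C(1+b)\gamma .
\]
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $G_1,\dots,G_K$ be causal with root $x$ and have spectra in $(-\nu,1)$. The system
\begin{equation}\label{eq:system}
S-\sum_k\theta_k=r_0,\qquad \theta_k+G_k(S-\theta_k)=r_k\quad(1\le k\le K)
\end{equation}
has a unique solution, and
\[
|S|+\sum_k|\theta_k|\le\exp\Big(C+C\sum_k\|G_k\|_F^2\Big)\sum_{k=0}^K|r_k| .
\]
If $r_0=-x$ and $r_1=\dots=r_K=0$, then $|S|\ge|x|$ and $\sum_k\cI(G_k)\ge\Psi_{\bar\mu}(|S|^2/|x|^2)$.
\end{lemma}

\paragraph{Step 5: conclusion.}
For large $d$ there is an outcome in $\mathcal E$ at which the conclusion of Lemma \ref{lem:causal} holds and, by Lemma \ref{lem:score},
\[
|\theta_k+\bar N_k(S-\theta_k)|\le\gamma\sqrt d\quad\text{for all }k,\qquad
\ip{\hat w-w}{S}\ge(1-\gamma)d .
\]
At this outcome the scores solve \eqref{eq:system} with $|r_0+w|\le2\gamma\sqrt d$ and $|r_k|\le C\gamma(\sqrt d+|S|+|\theta_k|)$. Let $S^\circ$ be the solution for $r_0=-w$ and $r_k=0$, and put $J=|S^\circ|^2/|w|^2$.

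Since $\sum_k\|G_k\|_F^2\le C(1+b)$, Lemma \ref{lem:linear} first gives $|S|+\sum_k|\theta_k|\le e^{C(1+b)}\sqrt d$. Applied to the difference of the two solutions, it then gives $|S-S^\circ|\le e^{C(1+b)}\gamma\sqrt d$. On the other hand, $|S|\ge(1-\gamma)\sqrt d/(\eps+\gamma)$ by Cauchy--Schwarz. Hence $J\ge((1+\eta)\eps)^{-2}$. As $\bar\mu\le\mu+\eta$,
\[
\Psi_{\mu+\eta}\big(((1+\eta)\eps)^{-2}\big)\le\Psi_{\bar\mu}(J)\le\sum_k\cI(G_k)\le b+\ln\big((1+\eta)\eps\big)+\eta .
\]
This proves Proposition \ref{prop}. We now prove the five lemmas.

\subsubsection{Proof of Lemma \ref{lem:noise}}

Let $\varphi$ be the standard Gaussian density. In the noiseless model the probability of success is
\begin{equation}\label{eq:succ}
\sum_\pi\int_{|w-\hat w(\pi)|\le\eps\sqrt d}\varphi(w)\prod_kf_{k,\pi}(w)\,dw,
\qquad f_{k,\pi}(w)=\E_P\,a_{k,\pi}(P,Pw),
\end{equation}
where the $a_{k,\pi}$ are indicator functions. Set $a_{k,\pi}(P,y)=0$ for $|y|>2\sqrt d$. This lowers \eqref{eq:succ} by at most $e^{-d/2}$, and it can only lower the corresponding noisy probabilities.

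Let $T$ be convolution with $N(0,\beta I/d)$, where $\beta>0$ is chosen below. Replacing $f_{k,\pi}$ by $T^if_{k,\pi}$ amounts to giving worker $k$ the noise level $\tau_k^2=i\beta/d$. Put $M=\lceil\delta d/(3K)\rceil$ and
\[
p(t)=\sum_{i=M}^{2M}\binom{2M}it^i(1-t)^{2M-i}.
\]
This polynomial contains only powers $t^i$ with $i\ge M$, and the absolute values of its coefficients sum to at most $9^M$. On $[0,1]$ we have $0\le1-p(t)\le\min\{1,(4(1-t))^M\}$.

We claim that $\beta$ can be chosen, independently of $d$, so that
\begin{equation}\label{eq:fourier}
\Big|\int g\,\big(f-p(T)f\big)\Big|\le e^{-(b+2)d}
\end{equation}
for every $f=f_{k,\pi}$ and every $0\le g\le\varphi$. Put $v=g-p(T)g$, and let $v_P$ be its marginal on the range of $P$. The integral equals $\E_P\int a_{k,\pi}(P,y)v_P(y)\,dy$. The Fourier transform of $v_P$ is the restriction to the range of $P$ of
\[
\hat v(\omega)=\big(1-p(e^{-\beta|\omega|^2/2d})\big)\hat g(\omega).
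\]
The ball $|y|\le2\sqrt d$ has volume at most $e^{Cd}$. By Cauchy--Schwarz, Plancherel and polar coordinates, the square of the left side of \eqref{eq:fourier} is at most
\[
e^{Cd}\,\frac{|\mathbb S^{m-1}|}{|\mathbb S^{d-1}|}\int_{\R^d}|\hat v(\omega)|^2|\omega|^{m-d}\,d\omega .
\]
Split the integral at $|\omega|^2=\Omega d$, with $\Omega\ge1$. In the outer part, use $|\hat v|\le|\hat g|$, $\|g\|_{L^2}\le1$ and $|\mathbb S^{m-1}|/|\mathbb S^{d-1}|\le d^{(d-m)/2}$. In the inner part, use $|\hat v|\le(2\beta\Omega)^M$. This gives the bound
\[
e^{Cd}\,\Omega^{-(d-m)/2}+(C\Omega)^d(2\beta\Omega)^{2M}.
\]
Taking $\Omega$ large and then $\beta$ small proves \eqref{eq:fourier}.

Apply \eqref{eq:fourier} to one worker, with $g$ the product of the remaining factors in \eqref{eq:succ}, and sum over $\pi$. Then \eqref{eq:succ} is at most $e^{-2d}$ plus $9^M$ times the same expression with every $f_{k,\pi}$ replaced by $T^if_{k,\pi}$, for some $i\ge M$. Do this for each worker in turn. Since $9^{MK}\le e^{\delta d}$ for large $d$, the lemma follows with $\tau_0^2=\beta\delta/(3K)$.\qed

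\subsubsection{Proof of Lemma \ref{lem:stable}}

Let $j\le2\gamma d$. The density $d\QQ/d\PP$ is $\cG_j$-measurable. So given $\cG_j$, the input $Z_k$ has its $\PP$-law given $(w,q)$, conditioned on an event of probability at least $\PP(\pi\mid w,q)$. By \eqref{eq:haar} and Jensen's inequality,
\[
\|\bar N_k^j\|_F^2\le\frac Cd\ln\frac1{\PP(\pi\mid w,q)} .
\]
The logarithm exceeds $bd+t$ with $\QQ$-probability at most $e^{3\delta d-t}$. Hence $\E_\QQ\|\bar N_k^j\|_F^2\le C(1+b)$.

Now let $j,s\le\gamma d$ and $W=\Pi_k^j-\Pi_k^{j+s}$. Given $\cG_j$ and the inputs, $W$ is a uniform projection of rank $s$ inside the range of $\Pi_k^j-P_k$. Thus
\[
\widetilde W=W-\frac s{d-m-j}(\Pi_k^j-P_k)
\]
is conditionally centered and obeys \eqref{eq:haar}. Direct calculation gives
\[
N_k^{j+s}=N_k^j+\frac{\mu_{j+s}}{1-\mu_{j+s}}\widetilde W .
\]
So $(\bar N_k^j)_j$ is a $\QQ$-martingale.

Solving the definition of $\widetilde W$ for $P_k$ shows that $N_k^j$ is a $\cG_{j+s}$-measurable matrix plus a deterministic multiple of $\widetilde W$. It follows that
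\[
N_k^j-\bar N_k^{j+s}=c_1\widetilde W-c_2\,\E_\QQ[\widetilde W\mid\cG_{j+s}],\qquad |c_1|,|c_2|\le Cd/s .
\]
The sub-Gaussian maximal inequality and Jensen's inequality give
\[
\E_\QQ\max_{H\in\mathcal H}\ip{N_k^j-\bar N_k^j}H^2\le\frac{Cd}{s^2}\ln(2|\mathcal H|)+2\,\E_\QQ\|\bar N_k^{j+s}-\bar N_k^j\|_F^2 .
\]
By orthogonality of martingale increments, the average of the last term over $j\le\gamma d$ is at most $C(1+b)s/(\gamma d)$. So, with a larger $C$, one $j$ satisfies this bound for all $k$ and for both $s=\lceil\gamma^6d\rceil$ and $s=\lceil d^{3/4}\rceil$. These two values of $s$ give the two assertions.\qed

\subsubsection{Proof of Lemma \ref{lem:score}}

Fix $(\pi,q)$ and view $\theta_k$ and $\bar N_k$ as smooth functions of $w$. The score of the input $Z_k=(P_k,y_k)$ is
\[
\zeta_k=(y_k-P_kw)/\tau_k^2=P_kg_k/\tau_k .
\]
Differentiating under the integral gives
\[
\theta_k=\E[\zeta_k\mid\cG],\qquad
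\partial_i\bar N_k=\operatorname{Cov}(N_k,\zeta_{k,i}\mid\cG),\qquad
\nabla^2\ln F_k\succeq-\tau_0^{-2}I .
\]
Since $\zeta_k$ lies in the range of $P_k$, we have $N_k\zeta_k=\zeta_k$. Taking conditional expectations gives $\theta_k=\bar N_k\theta_k+\dv\bar N_k$, where the divergence is taken row by row. Hence
\begin{equation}\label{eq:div}
\theta_k+\bar N_k(S-\theta_k)=\dv\bar N_k+\bar N_kS .
\end{equation}

For a smooth, compactly supported vector field $v$, two integrations by parts against the conditional density of $w$ give
\[
\E(\dv v+\ip vS)^2=\E\tr\big((\nabla v)^2\big)-\E\ip v{(\nabla S)v}.
\]
Also $\nabla S\succeq-(3+K\tau_0^{-2})I$ almost everywhere. Cutting off and using Fatou's lemma, we obtain for every smooth field
\begin{equation}\label{eq:bochner}
\E(\dv v+\ip vS)^2\le\E\|\nabla v\|_F^2+(3+K\tau_0^{-2})\,\E|v|^2 .
\end{equation}
The choice $v=w-\hat w$, averaged over $(\pi,q)$, gives the second assertion.

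For the first, apply \eqref{eq:bochner} to the rows of $\bar N_k$. Let $\Xi=\max_{\|H\|_F\le1}\operatorname{Var}(\ip{N_k}H\mid\cG)$. By \eqref{eq:div} and Cauchy--Schwarz,
\[
\E_\QQ|\theta_k+\bar N_k(S-\theta_k)|^2\le\E_\QQ\big[\Xi\,|\zeta_k|^2\big]+O(1).
\]
We have $\Xi\le Cd$ always, and $\E_\QQ\Xi=o(1)$ by Lemma \ref{lem:stable}. Moreover $|\zeta_k|\le|g_k|/\tau_0$, and the event $|g_k|>2\sqrt d$ contributes an exponentially small amount. So the right side is $o(d)$.\qed

\subsubsection{Proof of Lemma \ref{lem:causal}}

Put $\lambda=\gamma^{21}$ and $\kappa=\gamma^{80}$. We work under $\PP$, conditionally on $(w,q)$. We may discard events of $\PP$-probability $O(e^{-\kappa d/2})$, since their $\QQ$-probability tends to zero.

\paragraph{Questioning the workers.}
An observer follows the protocol, asks the workers extra questions, and maintains a subspace $\cU$, initially spanned by $w$. The questions do not affect the protocol. Call worker $k$ \emph{settled} if, given the observer's history,
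\begin{equation}\label{eq:settled}
\PP\big(|\ip v{N_kx}|>\lambda\big)\le e^{-\kappa d}
\quad\text{for all unit vectors $v\perp\cU$ and $x\in\R^d$.}
\end{equation}
Initially all workers are settled, by \eqref{eq:haar}. After each bit, as long as its writer $k$ is not settled, the observer picks a violating pair $(v,x)$ by a fixed measurable rule and asks whether $|\ip v{N_kx}|>\lambda$. If the answer is yes, $v$ and $x$ are added to $\cU$. The observer gives up after $\lceil\lambda^{-3}\rceil$ positive answers or $\lceil e^{2\kappa d}\rceil$ questions in total.

Given any history the inputs remain independent, and a bit or answer of one worker does not change the law of the others. Enlarging $\cU$ preserves \eqref{eq:settled}. So unless the observer gives up, all workers are settled after the questions that follow each bit. Let $U_t$ be the projection onto $\cU$ at that point after bit $t$, and let $U$ be the last projection. Its rank is $O(1)$. It is determined by $(w,q,\pi)$ and the \emph{record}, by which we mean the set of serial numbers of the positive answers. There are at most $e^{3\gamma^{17}d}$ records.

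\paragraph{The cost.}
First fix a subspace of dimension $p=O(1)$ inside the range of $\Pi_k$, and put $d'=d-j$. The compression $M$ of $P_k$ to it has the matrix beta distribution \cite[Section 3.3]{Mui}, with density proportional to
\[
\det(M)^{(m-p-1)/2}\det(I-M)^{(d'-m-p-1)/2}.
\]
In terms of the compression $G=(M-\bar\mu I)/(1-\bar\mu)$ of $N_k$, this is proportional to
\[
e^{-d'\cI(G)}\det\big(M(I-M)\big)^{-(p+1)/2}.
\]
The normalizing factor of the last expression is at most $d^{O(1)}$, as one sees by integrating over $\|G\|\le1/d$. For large $d$, the determinant factor times $e^{-\gamma d'\cI(G)}$ is bounded. Hence
\[
\E\, e^{(1-\gamma)d'\cI(G)}\le d^{O(1)} .
\]
The same bound holds for any fixed subspace $\mathcal V$ of bounded dimension. Indeed, the compression of $N_k$ to $\mathcal V$ is $A^TGA$, where $G$ is the compression to $\Pi_k\mathcal V$ and $\|A\|\le1$. By the min--max principle, passing to $A^TGA$ moves the positive and the negative eigenvalues toward zero, so it does not increase $\cI$.

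Let $L=\sum_k\cI(UN_kU)$. For a fixed $\hat w$, the vectors $w$ satisfying the inequalities in $\mathcal E$ have Gaussian measure at most $((\eps+\gamma)e^\gamma)^d$, by bounding volume times density. Summing over transcripts and records, and using independence of the $P_k$, we get
\[
\E_\PP\big[e^{(1-\gamma)^2dL}\,1_{\mathcal E}\big]\le e^{bd}\big((\eps+\gamma)e^\gamma\big)^de^{\gamma d}.
\]
By Markov's inequality we may assume that $\mathcal E$ holds and that
\begin{equation}\label{eq:budget}
L\le b+\ln(\eps+\gamma)+C(1+b)\gamma,\qquad \sum_k\|UN_kU\|_F^2\le C(1+b).
\end{equation}
Each positive answer raises the sum of the squared Frobenius norms of the compressions by at least $\lambda^2$. So there are fewer than $\lambda^{-3}$ such answers. Each question has conditional probability more than $e^{-\kappa d}$ of a positive answer, so we may also discard the event that the limit on questions is reached. Thus the observer never gives up.

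\paragraph{Two consequences of being settled.}
We may assume that $\|U_0N_kU_0\|\le\lambda$ for all $k$, and that for all $t$,
\begin{align}
\|(U_t-U_{t-1})N_lU_t\|&\le C\lambda&&\text{if $l$ did not write bit $t$,}\label{eq:quiet}\\
\|U_tN_k(I-U_t)N_lU_t\|&\le C\lambda&&\text{if $k\ne l$.}\label{eq:cross}
\end{align}
For \eqref{eq:quiet}, the conditional law of $Z_l$ is the same at times $t-1$ and $t$, so it satisfies \eqref{eq:settled} for the earlier subspace. For \eqref{eq:cross}, fix unit vectors $x,x'$ in the range of $U_t$. The vector $(I-U_t)N_lx'$ is bounded and conditionally independent of $Z_k$, so its direction can serve as $v$ in \eqref{eq:settled}. In both cases we finish with a union bound over nets of size $O(1)$ and over the $O(d)$ times $t$.

\paragraph{Assigning owners.}
The energy $e(t)=\sum_k\|U_tN_kU_t\|_F^2$ is nondecreasing. Make each bit at which $\lfloor e(t)/\gamma^4\rfloor$ changes a block by itself. Make each maximal run of the other bits a block too, and call it \emph{light}. By \eqref{eq:budget} there are at most $C(1+b)\gamma^{-4}$ blocks. For a block $(t,t']$ put $W=U_{t'}-U_t$. We split $W$ into mutually orthogonal projections $W_1,\dots,W_K$ such that
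\begin{equation}\label{eq:strip}
\|(W-W_k)N_kU_t\|\le C\lambda^{1/3}\quad\text{for all }k .
\end{equation}

If the block is not light, give all of $W$ to the writer of its bit and use \eqref{eq:quiet}. If it is light, put $A_k=WN_kU_t$. Since $W=(I-U_t)-(I-U_{t'})$, inequality \eqref{eq:cross} at times $t$ and $t'$ gives $\|A_k^TA_l\|\le C\lambda$ for $k\ne l$. Let $\mathcal R_k$ be spanned by the left singular vectors of $A_k$ with singular value at least $\lambda^{1/3}$. Unit vectors from different $\mathcal R_k$ have inner product at most $C\lambda^{1/3}$. Orthogonalizing these subspaces one after another therefore moves each by at most $C\lambda^{1/3}$. Let $W_k$ project onto the resulting subspaces, and add the remainder of $W$ to $W_1$. This gives \eqref{eq:strip}.

Choose an orthonormal basis that starts with $w/|w|$, runs through the blocks in time order, and ends with a basis of $\ker U$. Within each block use bases of the ranges of the $W_k$, owned by the corresponding workers. Assign $\ker U$ to worker $1$. Let $G_k^\circ$ be obtained from $UN_kU$ by deleting the entries that causality requires to vanish, and put $E_k=UN_kU-G_k^\circ$.

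The diagonal blocks of $E_k$ have norm at most $\gamma^2$. For a light block this follows from its energy increment, for the other blocks from \eqref{eq:quiet}, and for the root from $\|U_0N_kU_0\|\le\lambda$. The rest of $E_k$ consists of the matrices in \eqref{eq:strip} and their transposes. Hence
\[
\|E_k\|\le\gamma^2+C(1+b)\gamma^{-4}\lambda^{1/3}\le2\gamma^2,\qquad \ip{G_k^\circ}{E_k}=0 .
\]

Put $G_k=(1-\gamma)G_k^\circ$. These matrices are causal, $\|G_k-UN_kU\|\le C\gamma$, and their spectra lie in $[-\nu+c\gamma,1-c\gamma]$. On this interval $|\phi'(t)-\phi''(0)t|\le Ct^2/\gamma$ and $t\phi'(t)\ge0$. Convexity of $\cI$ therefore gives
\[
\cI(UN_kU)-\cI(G_k)\ge\ip{\phi'(G_k)}{\gamma G_k^\circ+E_k}\ge-\frac C\gamma\|G_k\|_F^2\|E_k\|\ge-C(1+b)\gamma .
\]
Together with \eqref{eq:budget}, this is the required bound on the cost.

\paragraph{Comparison with the conditional means.}
It remains to show that $\|\bar N_k-UN_kU\|\le C\gamma$. Take a $\gamma$-net, of size $O(1)$, of the symmetric matrices supported on the range of $U$ with norm at most $1+\nu$. For each $A$ in the net, choose a unit vector $v_A$ with
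\[
|\ip{v_A}{(\bar N_k-A)v_A}|=\|\bar N_k-A\| .
\]
These vectors are determined by the observer's final history. We have
\[
\ip v{(N_k-UN_kU)v}=\ip{(I-U)v}{N_k(I+U)v},
\]
so by \eqref{eq:settled} we may assume that this is at most $2\lambda$ in absolute value for every $v=v_A$.

As the record and $A$ vary, the matrices $v_Av_A^T$ form a $\cG$-measurable list of size at most $e^{\gamma^{16}d}$. By Lemma \ref{lem:stable}, with $\QQ$-probability at least $1-C\gamma^2$ we have $|\ip{v_A}{(N_k-\bar N_k)v_A}|\le\gamma$ for all of them and all $k$. Choosing $A$ within $\gamma$ of $UN_kU$ gives $\|\bar N_k-A\|\le2\gamma+2\lambda$, which completes the proof.\qed

\subsubsection{Proof of Lemma \ref{lem:linear}}

Let $D_k$ project onto the basis vectors owned by $k$. Put $Y_k=D_kG_k(I-D_k)$ and $V_k=D_kG_kD_k$. Causality implies that $G_k=Y_k+Y_k^T+V_k$ and that $Y=\sum_kY_k$ is strictly lower triangular.

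The squared singular values of $I+Y$ have product $1$ and sum $d+\|Y\|_F^2$. Applying $t\le e^{t-1}$ to all but the smallest gives Carleman's inequality
\[
\|(I+Y)^{-1}\|^2\le\exp(1+\|Y\|_F^2).
\]
Given a solution of \eqref{eq:system}, put $\theta_k'=(I-D_k)\theta_k$ and $u=r_0+\sum_k\theta_k'$. Then $S=u+\sum_kD_k\theta_k$, so $D_k(S-\theta_k)=D_ku$. Applying $I-D_k$ and $D_k$ to the $k$th equation and summing over $k$, we find
\begin{gather*}
\theta_k'=(I-D_k)r_k-Y_k^Tu,\qquad (I+Y^T)u=r_0+\sum_k(I-D_k)r_k,\\
(I+Y)S=u+\sum_k\big(D_kr_k+Y_k\theta_k'-V_ku\big).
\end{gather*}
These identities bound $u$, $\theta_k'$, $S$ and $D_k\theta_k$ in turn. This proves the stated estimate, and with it uniqueness and existence.

Now let $r_0=-x$ and $r_k=0$, and scale so that $|x|=1$. The solution is $S=-(I+Y)^{-1}x$ and $\theta_k=D_kS=-Y_kS$. Taking Schur complements,
\[
\det(I+G_k/\nu)=\det\big(I+V_k/\nu-Y_kY_k^T/\nu^2\big),\qquad
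\det(I-G_k)=\det\big(I-V_k-Y_kY_k^T\big).
\]
The two matrices on the right are positive definite, and their average with weights $\bar\mu$ and $1-\bar\mu$ is $I-Y_kY_k^T/\nu$. Concavity of $\ln\det$ gives
\begin{equation}\label{eq:schur}
\cI(G_k)\ge-\tfrac12\ln\det\big(I-Y_k^TY_k/\nu\big).
\end{equation}

We expand these determinants one row at a time. Let $s_i=\ip{a_i}S$, so $s_0=-1$. Suppose $i$ is owned by $k$, and let $\ell_i$ be row $i$ of $Y_k$. Let $J=\sum_{i'<i}s_{i'}^2$, let $J_k$ be the part of this sum owned by $k$, and put
\[
A=I-\frac1\nu\sum_{i'<i\text{ owned by }k}\ell_{i'}\ell_{i'}^T\succ0 .
\]
Let $z$ be the restriction of $S$ to the indices below $i$ that $k$ does not own. Then $\ip{\ell_{i'}}z=-s_{i'}$ for every $i'\le i$ owned by $k$. Hence
\[
h:=\nu\ip z{Az}=\nu(J-J_k)-J_k=\frac{\bar\mu J-J_k}{1-\bar\mu}>0,
\qquad
s_i^2\le\ip{\ell_i}{A^{-1}\ell_i}\,\frac h\nu .
\]
Adding row $i$ multiplies $\det A$ by $1-\ip{\ell_i}{A^{-1}\ell_i}/\nu$, which lies in $(0,1-s_i^2/h]$. Let $J_k$ and $J$ increase continuously by $s_i^2$ during this step, so that $h$ decreases by $s_i^2$. Summing over $i$ and using \eqref{eq:schur}, we obtain
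\[
\sum_k\cI(G_k)\ge\frac{1-\bar\mu}2\sum_k\int\frac{dJ_k}{\bar\mu J-J_k},
\]
along a path on which $J=1+\sum_kJ_k$ runs from $1$ to $|S|^2$.

Finally, put $t_k=J_k/J<\bar\mu$. The sum of integrals equals
\[
-\sum_k\ln\Big(1-\frac{t_k}{\bar\mu}\Big)\Big|_{J=|S|^2}+\int_1^{|S|^2}\sum_k\frac{t_k}{\bar\mu-t_k}\,\frac{dJ}J .
\]
Both terms are convex and symmetric in $(t_1,\dots,t_K)$, and $\sum_kt_k=1-1/J$. So the expression is smallest on the path $J_k=(J-1)/K$. On that path the lower bound equals $\Psi_{\bar\mu}(|S|^2)$.\qed

\subsection{Fitting a ReLU (Proof of Theorem \ref{thm:relu})}

\paragraph{Upper bound.}
A sample with positive label, multiplied by an independent random sign, is a Gaussian sample with a linear label. With probability tending to one, every worker has at least $m/2-m^{2/3}$ such samples. Theorem \ref{thm:lin} and \eqref{eq:slope}, with $\alpha/2$ in place of $\alpha$, give the bound.

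\paragraph{Lower bound.}
Constants now depend on $K$ and $\alpha$. Let $L=\ln(1/\eps)$ be large, and put
\[
b=1+\ln2\cdot\liminf_{d\to\infty}B^{\rm ReLU}_d(\eps)/d .
\]
By the upper bound, $b\le CL$. For infinitely many $d$ there is a ReLU protocol with at most $bd/\ln2$ bits that succeeds with probability at least $1/2$. We turn it into a protocol for linear labels in dimension $d-1$, with $\lfloor(\frac12+\frac1L)m\rfloor$ samples per worker.

Let $\varrho=L^{-2}$. Draw publicly $w_0\sim N(0,(1-\varrho^2)I_d)$ and $g\sim N(0,1)$. Put $e=w_0/|w_0|$ and identify $\R^{d-1}$ with $e^\perp$. If $w'$ is the planted vector of the linear problem, then
\[
w=w_0+\varrho ge+\varrho w'\sim N(0,I_d),
\]
and $\ip we$ is public.

Let $p=e^{-L^2/32}$. Each worker draws $t_1,\dots,t_m\sim N(0,1)$ and marks a uniformly random set of $\lceil2pm\rceil$ indices. It builds inputs $x_i=t_ie+x_i'$ as follows.
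\begin{itemize}
\item If $t_i>-1/L$ or $i$ is marked, it takes $x_i'$ from an unused linear sample. It then knows $\ip w{x_i}$ and computes the correct ReLU label.
\item Otherwise it draws a Gaussian $x_i'\in e^\perp$ privately and uses the label $0$.
\end{itemize}
The workers run the ReLU protocol and output the projection of $\hat w/\varrho$ onto $e^\perp$.

For the analysis, let the supply of linear samples be unlimited, and count it as a failure if a worker exceeds its share. Then $w$ and the $x_i$ have exactly the law of the ReLU model, independently of the marks. Call $i$ \emph{exceptional} if $t_i\le-1/L$ and $\ip w{x_i}>0$. When $\ip we\ge\sqrt d/2$ and $|w'|\le2\sqrt d$, this requires $\ip{w'}{x_i'}\ge L|w'|/4$, which has probability at most $p$.

So for large $d$, with probability at least $1/3$, all of the following hold: the ReLU protocol would succeed on the true labels, every worker has at most $2pm$ exceptional indices, and every worker has at most $(\frac12+\frac1{2L})m$ indices with $t_i>-1/L$. On this event no worker exceeds its share. If in addition every exceptional index is marked, then all labels are correct and the output is within $2\eps L^2\sqrt{d-1}$ of $w'$. The linear protocol therefore reaches accuracy $2\eps L^2$ with probability at least
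\[
\frac13\binom m{\lceil2pm\rceil}^{-K}\ge\exp\big(-e^{-cL^2}d\big).
\]

Apply Proposition \ref{prop} with $\eta=1/L$ and with $b+1$ in place of $b$. Its exponent satisfies $\delta\ge e^{-CL}>2e^{-cL^2}$ for large $L$, so its hypothesis holds. By \eqref{eq:slope},
\[
b+2\ge R_{\mu/2+C/L}(4\eps L^2)\ge\Big(\frac{K-1}{\alpha/2-1}-\frac CL\Big)\big(L-\ln(4L^2)\big)-C\ge\Lambda L-C\ln L .
\]
Dividing by $\ln2$ completes the proof.\qed

\end{document}
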